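# A Short Proof of the Privacy Guarantee of DPXPlain

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) restricts both the answers a database may release and the explanations it may give for them. DPXPlain, a framework of Tao, Gilad, Machanavajjhala, and Roy, explains group-by aggregate answers under this restriction. Its main theorem states that a complete run satisfies $(\rho_q+\rho_{Topk}+\rho_{Influ}+\rho_{Rank})$-zCDP. We give a short, self-contained proof for COUNT, SUM, and AVG. The central step, bounding the sensitivity of the influence function, takes one inequality for COUNT and SUM and one identity for AVG. The resulting sensitivity bounds are exact. They show that the unchanged framework spends at most a quarter of its stated explanation budget, and at most $1/64$ of it when averaging a nonnegative attribute.

## 1 Introduction

*Differential privacy* [4] limits what a release can reveal about one tuple of a database. An analyst who sees a surprising private answer will want an *explanation*, but computing one requires further access to the sensitive data.

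Tao et al. [11] address this with DPXPlain, which has three phases. **Phase-1** answers a group-by query with noise. **Phase-2** lets the user compare two groups and tests whether noise could account for the gap. **Phase-3** reports $k$ predicates that strongly influence the gap, with confidence intervals for their influences and ranks. Their main theorem bounds the privacy loss of the whole interaction.

The main work in that theorem is to bound how far one tuple can move the influence of a predicate. The proof in [11] splits the influence into two or four pieces and bounds each with an auxiliary lemma about a product of two queries divided by a third. We estimate the change of the whole expression instead. This removes the lemma and preserves cancellations between the pieces.

**Example 1.1.** The running example of [11] averages the binary attribute `high-income` by `marital-status`. Take the default budgets of that paper, $(\rho_q,\rho_{Topk},\rho_{Influ},\rho_{Rank})=(0.1,0.5,0.5,1)$. The original analysis bounds the sensitivity by 16 and gives $2.1$-zCDP. Ours bounds it by 2 and gives $0.13125$-zCDP for the same algorithm with the same noise.

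### Our Contributions

- We bound the influence sensitivity directly, with no auxiliary lemma and with empty groups included (Proposition 4.1).
- We deduce the full privacy theorem, with a smaller cost for Phase-3 (Theorem 4.2). The only other ingredients are three standard privacy facts that [11] also uses. We prove them in Appendix A.2.
- We show that our sensitivity bounds cannot be improved (Appendix A.1). The theorem does not depend on this.

## 2 Preliminaries

**Queries.** A database $D$ is a bag of tuples. Two databases are *neighbors* if one is obtained from the other by inserting a tuple. Queries have the form

$$\texttt{SELECT } A_{gb},\ agg(A_{agg})\ \texttt{ FROM } D\ \texttt{ WHERE } \phi\ \texttt{ GROUP BY } A_{gb},$$

where $agg$ is COUNT, SUM, or AVG, the predicate $\phi$ tests one tuple at a time, and $A_{gb}$ has a finite public domain. We treat COUNT as SUM of the constant 1.

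Let $A>0$ be the largest absolute value in the domain of $A_{agg}$. Let $[a,b]$ be the smallest interval that contains this domain and, for COUNT and SUM, also contains 0. Put $W=b-a$. Then $W\le 2A$ always, $W\le A$ for a nonnegative attribute, and $W=A=1$ for COUNT.

**Differential Privacy.** For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_Q[(dP/dQ)^\alpha]$.

**Definition 2.1 (zCDP [1]).** A mechanism $\mathcal M$ is *$\rho$-zCDP* if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\rho\alpha$ for all neighbors $D,D'$ and all $\alpha>1$. We then say that it *costs* $\rho$.

The *sensitivity* of a function is the supremum of its change between neighbors, measured in a stated norm for vectors. Gumbel noise of scale $\sigma$ has distribution function $\exp(-e^{-z/\sigma})$.

**Proposition 2.2 (Standard Facts).**

1. **Gaussian noise [1].** *If $f$ has $\ell_2$-sensitivity at most $\delta$, releasing $f(D)+\mathcal N(0,\sigma^2I)$ costs $\delta^2/(2\sigma^2)$.*
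2. **One-shot top-$k$ [2, 3].** *Suppose $f$ has $\ell_\infty$-sensitivity at most $\delta$. Adding independent Gumbel noise of scale $\sigma$ to each coordinate and releasing the indices of the $k$ largest results, in order, costs $k\delta^2/(2\sigma^2)$.*
3. **Composition and postprocessing [1, 8].** *If step $r$ of a finite sequence costs $\rho_r$ for every fixed value of the earlier outputs, then the sequence, and any function of its outputs, costs $\sum_r\rho_r$.*

## 3 Private Explanations in DPXPlain

This section recalls the framework of [11].

**Influence Function.** Suppose the user compares two distinct groups $i$ and $j$. Let $\mathcal P$ be a finite, data-independent set of predicates on tuples, and fix $p\in\mathcal P$. For $g\in\{i,j\}$, let $X_g$ be the bag of $A_{agg}$-values of the tuples in group $g$ that satisfy $\phi$. Let $Y_g\subseteq X_g$ be what remains after deleting the tuples that satisfy $p$. Put

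$$m=\min(|Y_i|,|Y_j|),\qquad M=\max(|X_i|,|X_j|).$$

Thus $m$ and $M$ are the smallest and largest of the four bag sizes.

**Definition 3.1 (Influence [11]).** $\mathrm{Inf}(p)=wT$, where

$$T=agg(X_i)-agg(Y_i)-agg(X_j)+agg(Y_j),\qquad 
w=\begin{cases} m/(M+1)&\text{for COUNT and SUM,}\\ m&\text{for AVG.}\end{cases}$$

We give the empty bag the mean $a$. This choice does not affect the influence, since an empty bag forces $w=0$. We write $\mathrm{Inf}_{(t)}$ for the $t$-th largest influence among the predicates in $\mathcal P$.

**Query Answering (Phase-1).** For COUNT and SUM, each group's answer receives independent Gaussian noise of variance $A^2/(2\rho_q)$. For AVG, the framework answers SUM and COUNT in this way, with budget $\rho_q/2$ each, and divides.

**Question Validation (Phase-2).** The user chooses $i$ and $j$ after seeing the answers. A confidence interval for their difference is computed from the noisy values of Phase-1.

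**Explanation Table (Phase-3).** The noise is calibrated to $\Delta=4$ for COUNT, $\Delta=4A$ for SUM, and $\Delta=16A$ for AVG. The data is accessed in three ways.

- *Selection.* One-shot top-$k$ on the influences, with scale $\sigma=2\Delta\sqrt{k/(8\rho_{Topk})}$, returns $p_1,\dots,p_k$.
- *Influences.* Each $\mathrm{Inf}(p_u)$ receives Gaussian noise of variance $k\Delta^2/(2\rho_{Influ})$.
- *Ranks.* For each $p_u$, two noisy binary searches are run, with budgets $\eta\rho_{Rank}/k$ and $(1-\eta)\rho_{Rank}/k$ for a fixed $\eta\in(0,1)$. A search with budget $\rho$ makes at most $N=\lceil\log_2|\mathcal P|\rceil$ probes of the form
$$\mathrm{Inf}(p_u)-\mathrm{Inf}_{(t)}+\mathcal N(0,\,2N\Delta^2/\rho).$$
Earlier probe results determine the next $t$ and when to stop.

The displayed table, including its intervals, relative influences, and row order, is a function of the noisy outputs above and public parameters.

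The limit of $N$ probes is the one specified in the main text of [11] and used in its proof. The pseudocode in its appendix has a weaker loop guard, and we read it with the same limit.

## 4 Proving the Privacy Guarantee

### 4.1 Sensitivity of the Influence Function

For sums, a large weight $w$ means that few tuples were deleted, so $T$ is small. For averages, an insertion moves a mean by at most $W$ divided by the new bag size, and the weight never exceeds that size.

**Proposition 4.1 (Influence Sensitivity).** *For every $p$, $i$, and $j$, the sensitivity of $\mathrm{Inf}(p)$ is at most*

$$\delta=\begin{cases}W&\text{for COUNT and SUM,}\\ 2W&\text{for AVG.}\end{cases}$$

*Proof.* Insert one tuple with value $x$, and mark the new quantities with primes. At most two of the four bags receive $x$, and each of $m$ and $M$ grows by 0 or 1.

**(1) COUNT and SUM.** Here $T$ is the sum of $X_i\setminus Y_i$ minus the sum of $X_j\setminus Y_j$. Each sum has at most $M-m$ terms, so it lies in $[(M-m)a,(M-m)b]$ because $a\le0\le b$. Hence $|T|\le(M-m)W$. Also $|T'-T|\le|x|\le W$, and since $m\le M$,

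$$\frac{m-1}{M+1}\le\frac m{M+2}\le w'\le\frac{m+1}{M+1}.$$

Therefore

$$|w'T'-wT|\le w'|T'-T|+|w'-w|\,|T|\le\frac{m+1}{M+1}W+\frac{M-m}{M+1}W=W .$$

**(2) AVG.** Let $B$ be one of the four bags, with mean $\mu$. If $B$ receives $x$, then $\mu'=\mu+(x-\mu)/|B'|$, even when $B$ is empty. Put $\theta=m'/|B'|$ in that case and $\theta=0$ otherwise. Then $0\le\theta\le1$ and

$$m'\mu'-m\mu=(m'-m)\mu+\theta(x-\mu).$$

The change in influence is the sum of these four terms, one per bag, with signs $+,-,-,+$. If $m'=m$, at most two terms are nonzero, and each has absolute value at most $W$. If $m'=m+1$, each term equals $(1-\theta)\mu+\theta x$ and so lies in $[a,b]$. In both cases the signed sum has absolute value at most $2W$. ∎

### 4.2 Putting it All Together

Let $\lambda=(\delta/\Delta)^2$. Then $\lambda=1/16$ for COUNT, $\lambda\le1/4$ for SUM, and $\lambda\le1/16$ for AVG. For a nonnegative attribute, the last two bounds become $1/16$ and $1/64$.

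**Theorem 4.2 (Overall Guarantee).** *For every group-by COUNT, SUM, or AVG query and every user question comparing two of its answers, which may be chosen after Phase-1, DPXPlain satisfies*

$$\big(\rho_q+\lambda(\rho_{Topk}+\rho_{Influ}+\rho_{Rank})\big)\text{-zCDP}.$$

*In particular, it satisfies $(\rho_q+\rho_{Topk}+\rho_{Influ}+\rho_{Rank})$-zCDP, which is the main theorem of [11].*

*Proof.* We apply Proposition 2.2 to each step, holding all earlier outputs fixed.

One tuple affects at most one group. The vectors of group counts and group sums therefore have $\ell_2$-sensitivity at most 1 and $A$, and Phase-1 costs $\rho_q$. Phase-2 does not access the data.

In Phase-3, every influence has sensitivity at most $\delta$ by Proposition 4.1. So does

$$\mathrm{Inf}_{(t)}=\max_{S\subseteq\mathcal P,\ |S|=t}\ \min_{p\in S}\mathrm{Inf}(p),$$

since maxima and minima preserve this bound. Each probed difference thus has sensitivity at most $2\delta$. Pad every search to $N$ steps with constant outputs. The costs are as follows.

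| Step | $\sigma^2$ | Cost |
|---|---|---|
| Selection | $k\Delta^2/(2\rho_{Topk})$ | $k\delta^2/(2\sigma^2)=\lambda\rho_{Topk}$ |
| All $k$ influences | $k\Delta^2/(2\rho_{Influ})$ | $k\delta^2/(2\sigma^2)=\lambda\rho_{Influ}$ |
| One search with budget $\rho$ | $2N\Delta^2/\rho$ | $N(2\delta)^2/(2\sigma^2)=\lambda\rho$ |

The budgets of the $2k$ searches sum to $\rho_{Rank}$. Composition and postprocessing give the theorem. ∎

The proof works for any calibration constant $\Delta>0$. Running the framework with $\Delta=\delta$ therefore keeps the original guarantee with less noise. In Example 1.1, every noise scale in Phase-3 shrinks by a factor of 8.

## 5 Related Work

**Explanations for query results.** The framework, the influence function, and the original theorem are due to Tao et al. [11]. Their influence function adapts that of Scorpion [14] and follows the intervention approach also used in [10]. The observation that $\mathrm{Inf}_{(t)}$ has low sensitivity is theirs, as is the plan of composing the steps. We replace their two-case counting argument for $\mathrm{Inf}_{(t)}$ by the familiar max–min formula.

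Our main change is Proposition 4.1. It replaces their product-and-quotient lemma, the chain of inequalities that applies it to COUNT and SUM, and its four applications to AVG. It also lowers their constants $4$, $4A$, $16A$ to $1$, $W$, $2W$.

DPXPlain later appeared as a demonstration [13] and a journal article [12]. Our comparison is with the proofs in the full arXiv version of [11]; we have not examined the full text of [12]. We know of no different proof of the theorem and no earlier statement of the exact sensitivities.

**Differential privacy.** Nothing in Proposition 2.2 or its proof is new. The Gaussian and composition arguments follow Bun and Steinke [1] and Mironov [8]. Durfee and Rogers [3] identified one-shot Gumbel selection with repeated use of the exponential mechanism [7]. The zCDP bound for that mechanism is due to Cesar and Rogers [2], with an exposition in [9]. Our presentation uses the classical exponential-clock picture and the usual variance proof of Hoeffding's lemma [6]. Harrison and Manurangsi [5] give a tight zCDP bound for bounded-range mechanisms, which we do not need.

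## 6 Future Work

Proposition 4.1 is tight for a single predicate, but we do not claim that Theorem 4.2 is tight. A joint analysis of the predicates might lower the cost of the rank searches. It would also be useful to find the exact sensitivities for the weighted multi-group questions in the appendix of [11], and to measure the accuracy gained by setting $\Delta=\delta$.

## References

[1] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[2] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*, 2021.

[3] D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. *NeurIPS*, 2019.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

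[5] C. Harrison and P. Manurangsi. Exact zCDP characterizations for fundamental differentially private mechanisms. *FORC*, 2026.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[7] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[8] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[9] R. Rogers and T. Steinke. A better privacy analysis of the exponential mechanism. DifferentialPrivacy.org, 2021.

[10] S. Roy and D. Suciu. A formal approach to finding explanations for database queries. *SIGMOD*, 2014.

[11] Y. Tao, A. Gilad, A. Machanavajjhala, and S. Roy. DPXPlain: Privately explaining aggregate query answers. *PVLDB*, 16(1):113–126, 2022. Full version: arXiv:2209.01286.

[12] Y. Tao, A. Gilad, A. Machanavajjhala, and S. Roy. Differentially private explanations for aggregate query answers. *The VLDB Journal*, 2025.

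[13] T. Wang, Y. Tao, A. Gilad, A. Machanavajjhala, and S. Roy. Explaining differentially private query results with DPXPlain. *PVLDB*, 16(12):3962–3965, 2023.

[14] E. Wu and S. Madden. Scorpion: Explaining away outliers in aggregate queries. *PVLDB*, 6(8), 2013.

## A Supplementary Proofs

### A.1 Tightness of Proposition 4.1

Let $\phi$ be always true. Let $p$ be a nonconstant predicate on attributes other than $A_{gb}$ and $A_{agg}$, and suppose the domain of $A_{agg}$ contains its endpoints.

Place $n$ tuples of value $b$ in group $i$ and $n$ tuples of value $a$ in group $j$, all satisfying $p$. For COUNT and SUM, omit a batch if its value is 0. Add to group $j$ one tuple that violates $p$. So far $m=0$, and the influence is 0. Now insert into group $i$ one tuple that violates $p$, so that $m'=1$.

**(1) COUNT and SUM.** The new influence is $nW/(n+2)$, which tends to $W$.

**(2) AVG.** Give the violating tuple the value $a$ in group $i$ and the value $b$ in group $j$. The new influence is

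$$\frac{nb+a}{n+1}-a-\frac{na+b}{n+1}+b=\frac{2nW}{n+1},$$

which tends to $2W$. ∎

### A.2 Proof of Proposition 2.2

Fix neighbors $D,D'$ and $\alpha>1$, and let $P,Q$ be the corresponding output densities or mass functions. Cost $\rho$ means that

$$Z:=\int P^\alpha Q^{1-\alpha}\le e^{\rho\alpha(\alpha-1)}.$$

**Composition and postprocessing.** Factor $P$ and $Q$ into the conditional densities of the steps, and integrate out the steps from last to first. Step $r$ contributes a factor of at most $e^{\rho_r\alpha(\alpha-1)}$, whatever the earlier outputs are. Passing to a function of the outputs replaces $P/Q$ by a conditional expectation under $Q$. By Jensen's inequality, this cannot increase $Z=\mathbb E_Q[(P/Q)^\alpha]$.

**Gaussian noise.** Completing the square gives

$$\ln Z=\alpha(\alpha-1)\,\frac{\|f(D)-f(D')\|_2^2}{2\sigma^2}.$$

**One-shot top-$k$.** Let $G_p$ be the noise added to coordinate $p$. The variables $e^{-(f_p+G_p)/\sigma}$ are independent exponential waiting times with rates $e^{f_p/\sigma}$, and the output lists the first $k$ to finish. By memorylessness, given the indices already listed, the next is drawn from the remaining ones with probability proportional to $e^{f_p/\sigma}$. By composition, it suffices to show that one such draw costs $c=\delta^2/(2\sigma^2)$.

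Let $P,Q$ now be the laws of that draw. Put

$$h_p=\frac{f_p(D)-f_p(D')}{\sigma},\qquad K(s)=\ln\mathbb E_Q[e^{sh}].$$

Then $P/Q=e^{h-K(1)}$, so $\ln Z=K(\alpha)-\alpha K(1)$. The second derivative $K''(s)$ is the variance of $h$ under the law proportional to $Qe^{sh}$. Since $|h|\le\delta/\sigma$, this variance is at most $2c$. The function

$$s\mapsto K(s)-sK(1)-c\,s(s-1)$$

is therefore concave. It vanishes at 0 and 1, so it is nonpositive at $\alpha>1$. Hence $\ln Z\le c\,\alpha(\alpha-1)$. ∎
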